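# SAMPLE-EFFICIENT LEARNING WITHOUT RESETS IN POMDP ENVIRONMENTS THAT DO NOT SILENTLY FORGET

Claude

*Autonomous unpublished manuscript*

Learning an unknown partially observable Markov decision process (POMDP) can take exponentially many steps. The usual remedy is to assume that a short experiment reveals the hidden state. We show that it is enough that the state is not erased unseen. An environment is *(m, γ)-persistent* if, under every policy that begins with m random actions, a fraction γ of any detectable difference between two beliefs survives in the observations and the final hidden state taken together. Given m, γ and the number of states, an agent needs only polynomially many steps of a single run to learn a model that predicts the next L observations under every policy. The prediction starts after a final walk whose record is discarded. The agent can also nearly match the best L-step average reward that can be guaranteed from every state. No reset, mixing or connectivity assumption is used. These results bound interaction, not computation. For deterministic environments without first-order action-observation loops, we also learn a perfect model in randomized polynomial time.

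**Keywords:** partially observable Markov decision processes, model learning, exploration without resets, action-observation loops.

## 1. Introduction

An agent in an unknown, partially observable environment has to build its model from one stream of actions and observations. Itoh *et al.* (2015) proposed building the model from the bottom up, in deterministic environments without *action-observation loops* (ao-loops). They proved that a frozen lower layer can be completed to a perfect model by an upper layer that skips part of the data. Their theorem does not bound the experience needed to find that layer. They left open the treatment of loops, of probabilistic environments, and of policy optimization.

Some assumption is unavoidable, because a POMDP can conceal a combination lock (Moore, 1956; Krishnamurthy *et al.*, 2016). The main positive theory assumes that a known family of experiments exposes whatever matters about the state (Liu *et al.*, 2022; Efroni *et al.*, 2022; Chen *et al.*, 2023). If this takes $m$ steps, the bounds for revealing and decodable POMDPs grow exponentially in $m$. That is a poor fit for hierarchical environments. A high-level variable, such as the floor of a building, may be visible only in a distant place that the agent must first learn to reach.

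The absence of ao-loops suggests a different assumption. In a strongly connected environment, having no first-order ao-loop means that two states never merge while giving the same observation. A difference between states may then stay hidden for a long time, but it cannot vanish unnoticed. We turn this into a quantitative condition on probabilistic POMDPs, called $(m,\gamma)$-*persistence*, and prove the following.

1. In a persistent environment with $n$ states, an agent that knows $n,m,\gamma$ learns a model that is $\varepsilon$-accurate for all $L$-step policies run after a final, unrecorded walk (Theorem 1). The number of steps is polynomial in $n,m,L,1/\gamma,1/\varepsilon$ and the numbers of actions and observations.
2. Under the same assumptions, and with observed rewards, polynomially many steps suffice to come within $\varepsilon$ of the best $L$-step average reward that can be guaranteed from every state (Theorem 2).
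3. In a deterministic environment without first-order ao-loops, an agent that knows $n$ finds a perfect model in randomized polynomial *time*, with no reset and no teacher (Theorem 3).

Revealing and decodable POMDPs are persistent. So is every environment in which the previous state is determined by the action, the observation and the new state. For the latter, $m=0$ and $\gamma=1$, however weak or remote the sensors are. Stacking layers of this kind on a revealing environment leaves $m$ and $\gamma$ unchanged (Theorems 4 and 5).

The first two results do not bound computation, and their polynomials have high degree. All our bounds count the states of the whole environment, and the learned model is flat. What grows from the bottom up is the agent's stock of experiments.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 gives the algorithms and main theorems. Section 5 contains examples and lower bounds, and Section 6 lists open questions. The longer proofs are in the Appendix.

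## 2. Related work

For episodic POMDPs, which are reset regularly, polynomial sample bounds are known under revealing conditions (Jin *et al.*, 2020; Liu *et al.*, 2022) and decodability (Efroni *et al.*, 2022). The closest general results concern B-stable and well-conditioned predictive state representations (Chen *et al.*, 2023; Liu *et al.*, 2023). They assume known core tests, whereas our agent has to construct its tests. Their rates are far better where they apply. Our Lemma A4 is a version of their elliptical potential argument, applied to matrices so that the starting belief may keep changing.

Without resets, Even-Dar *et al.* (2005) obtain asymptotic optimality in connected POMDPs. Regret bounds have been proved under ergodicity and rank conditions (Azizzadenesheli *et al.*, 2016; Xiong *et al.*, 2022) or with a known sensor (Jafarnia-Jahromi *et al.*, 2022; Russo *et al.*, 2025). Recent work also studies spectral parameter recovery (Shaw *et al.*, 2026) and finite-window policies (Jordan and Kamgarpour, 2026).

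For deterministic environments, Rivest and Schapire (1993) learn without resets from a teacher's counterexamples, and need no teacher for permutation automata. A teacher is also unnecessary when a distinguishing sequence is given (Dean *et al.*, 1995) or the cover time is small (Ron and Rubinfeld, 1997). Theorem 3 uses the algorithm of Angluin (1987) and the homing technique of Rivest and Schapire. Its new part is a test that replaces the teacher.

Our key estimate, Lemma A2, uses the fact that $n$ states hold at most $\ln n$ nats. Nayak (1999) used such a budget for lower bounds on quantum automata, and Sharan *et al.* (2018) for prediction from short windows. We apply it backwards in time, to show that an exploration policy repeated long enough reveals its own effects. The Bayesian forecast and the multiplicative weights rule are standard (Yang and Barron, 1999; Arora *et al.*, 2012).

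## 3. Problem setup

### 3.1. Environment

An environment $E$ has $n\ge2$ states, finite sets $A$ of actions and $O$ of observations, and nonnegative matrices $T_{ao}$. The entry $T_{ao}(s,s')$ is the probability that action $a$ in state $s$ gives observation $o$ and next state $s'$. A *belief* is a probability row vector. The initial belief is arbitrary and unknown. For $q=(a_1,o_1,\dots,a_t,o_t)$, put $|q|=t$ and $T_q=T_{a_1o_1}\cdots T_{a_to_t}$.

A *policy* $\pi$ is a randomized, history-dependent rule that starts with empty memory and stops within a bounded number of steps. Its *record* is the resulting sequence $q$. The weight $\pi(q)$ is the probability that $\pi$, when fed the observations of $q$, plays the actions of $q$ and then stops. From belief $b$, the record $q$ has probability $\pi(q)\,bT_q\mathbf 1$. Thus $\sum_q\pi(q)T_q$ is a stochastic matrix. For a row vector $v$, define

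$$\operatorname{obs}_\pi(v)=\sum_q\pi(q)\,|vT_q\mathbf 1|,\qquad \operatorname{ret}_\pi(v)=\sum_q\pi(q)\,\|vT_q\|_1 .$$

If $v$ is a difference of beliefs, $\operatorname{obs}_\pi(v)$ is the part of it visible in the record. The quantity $\operatorname{ret}_\pi(v)$ is the part retained in the record and the final hidden state together. We have $\operatorname{obs}_\pi(v)\le\operatorname{ret}_\pi(v)\le\|v\|_1$. Prolonging a policy cannot decrease obs or increase ret.

A *probe* is a sequence of $m\ge0$ independent uniformly random actions.

**Definition 1.** (*Persistence*) Let $0<\gamma\le1$. The environment is $(m,\gamma)$-*persistent* if

$$\operatorname{ret}_\pi(v)\ge\gamma\operatorname{obs}_{\pi'}(v)$$

for every $v$, every policy $\pi$ that begins with a probe, and every policy $\pi'$. It is *strongly* $(m,\gamma)$-persistent if $\operatorname{ret}_\pi(v)\ge\gamma\|v\|_1$ for all such $v$ and $\pi$.

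The hidden state appears only in this definition and is never shown to the agent. The agent knows $A,O,n,m,\gamma$. An upper bound on the number of states suffices: we may add unreachable states, because the proofs use persistence only for vectors supported on reachable ones.

**Definition 2.** (*Lossless environment*) The environment is *lossless* if every column of every $T_{ao}$ has at most one nonzero entry.

In a *deterministic* environment, the state and action determine the observation and next state. There we write $s\to_q s'$ when $T_q(s,s')=1$. Following Itoh *et al.* (2015), a *first-order ao-loop* is a path $s\to_q s'\to_q s'$ with $s\ne s'$.

### 3.2. Goal of learning

A *model* $(E',c)$ consists of an $n$-state environment, with matrices $T'_{ao}$, and a belief $c$. Fix a horizon $L\ge1$.

**Definition 3.** (*Prediction error*) The distance between two models under $\pi$ is

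$$d_\pi\big((E,\mu),(E',c)\big)=\sum_q\pi(q)\,|\mu T_q\mathbf 1-cT'_q\mathbf 1| .$$

Its maximum over all $L$-step policies is denoted by $d_L$.

In a deterministic environment, a finite state machine (FSM) performs *perfect prediction* if it gives the correct observations for all future action sequences of all lengths.

For control, let $r(a,o)\in[0,1]$ be a known reward function. Let $\operatorname{val}(\pi,b)$ be the expected reward per step of an $L$-step policy started from $b$.

**Definition 4.** (*Guaranteed value*) $V_L=\max_\pi\min_b\operatorname{val}(\pi,b)$.

By the minimax theorem, also $V_L=\min_b\max_\pi\operatorname{val}(\pi,b)$. Hence, if the average-reward optimality equation has a solution with gain $g^*$ and bias span $\Sigma$, then $V_L\ge g^*-\Sigma/L$.

### 3.3. Agent

Fix $0<\varepsilon<1/4$. Let $\Theta_t$ be the set of $n$-state environments whose probabilities are multiples of $1/(n|O|(t+1))$. Then

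$$\ln|\Theta_t|\le n^2|A||O|\ln\big(n|O|(t+1)+1\big).$$

For each $\theta\in\Theta_{\lceil L/\varepsilon\rceil}$, fix a policy $\pi_\theta$ attaining the guaranteed value of $\theta$. For pure prediction, take $r=0$.

The agent keeps a weight for each $\pi_\theta$. Let $\xi$ be the mixture of these policies in proportion to their weights. The agent also keeps a *list* of $L$-step policies $\pi_0,\pi_1,\dots$, where $\pi_0$ is arbitrary.

Let $\pi^t$ be $\pi$ stopped after $t$ steps, and put $\bar\pi=\frac1L\sum_{t=0}^{L-1}\pi^t$. Let $\rho$ be the average of $\bar\pi_j$ over the list, and let $\rho'$ be $\rho$ followed by one uniformly random action. A *trial* is one run of

$$\sigma=(1-2\varepsilon)\xi+\varepsilon\rho+\varepsilon\rho'. \tag{1}$$

A *cycle* is a trial followed by a probe, with fresh randomness. A *batch* consists of $K$ cycles, and a *round* of $M$ batches. There are $N$ rounds. The parameters are

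$$\beta=\frac n\gamma,\quad B=4|A|\beta,\quad \lambda=\frac{\varepsilon}{4nL},\quad R=1+\Big\lceil n^2\log_2\frac{5n^2B^2}{\lambda^2}\Big\rceil,\quad \eta=\frac{\varepsilon\lambda}{4RB},$$

$$N=\Big\lceil\max\Big\{\frac R\varepsilon,\frac{\ln|\Theta_{\lceil L/\varepsilon\rceil}|}{\varepsilon^2}\Big\}\Big\rceil,\qquad K=\Big\lceil\frac{4N\ln n}{\varepsilon\eta^2}\Big\rceil .$$

Finally, $M$ is the least positive integer with $M\ge4N\Lambda/(\varepsilon\eta^2)$, where $\Lambda=1+\ln n+\ln|\Theta_{MK(L+m)}|$. It exists because $\Lambda$ is logarithmic in $M$.

## 4. Bottom-up learning algorithm

### 4.1. Overview

Suppose that the outcome of a trial leaves a mark on the hidden state that some policy could detect. By persistence, the mark shows up in later observations or in the state at the end of the batch. The final state cannot carry the marks of many trials at once. So, for most trials, the rest of the batch already serves as a revealing test.

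This makes the effects of the listed policies learnable. The agent then looks for a policy on which two plausible models disagree, and adds it to the list. Each addition reaches a new direction in a space of dimension $n^2$, so few additions are needed.

### 4.2. Making candidate models

In each round the agent draws a batch number $J\in\{1,\dots,M\}$ and a cycle number $i\in\{1,\dots,K\}$, uniformly and independently. In batch $J$, let $Q_i$ be the record of trial $i$. Let $F_i$ be the record of the rest of the batch, with the boundaries of its trials and probes marked. Let $\tau$ be the policy that produces $F_i$; it begins with a probe. Marking boundaries changes neither $\operatorname{obs}_\tau$ nor $\operatorname{ret}_\tau$.

Put a uniform prior on $\Theta_{MK(L+m)}$ and on the state at the start of the round. The *forecast* $\hat p(q,F)$ is the posterior predictive law of $(Q_i,F_i)$ given batches $1,\dots,J-1$.

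For an environment $E'$, let $\Phi_l(w)$ be the maximum of $\operatorname{obs}_\pi(w)$, computed in $E'$, over policies of at most $l$ steps. These seminorms increase with $l$. For every action $a$,

$$\Phi_0(w)=|w\mathbf 1|,\qquad \sum_o\Phi_{l-1}(wT'_{ao})\le\Phi_l(w). \tag{2}$$

The inequality follows by playing $a$ and continuing optimally after each $o$.

**Definition 5.** (*Candidate*) A model $(E',c)$ is a *candidate* if

$$\sum_{q,F}\big|\sigma(q)\tau(F)\,cT'_qT'_F\mathbf 1-\hat p(q,F)\big|\le\eta \tag{3}$$

and, for every function $f$ from trial records to $[-1,1]$, the vector $w_f=\sum_q\sigma(q)f(q)\,cT'_q$ satisfies, in $E'$,

$$\gamma\,\Phi_L(w_f)\le\operatorname{obs}_\tau(w_f)+\eta. \tag{4}$$

The round is *settled* if a candidate exists and any two candidates have $d_L\le\varepsilon$.

**Algorithm 1.** Start with the list $(\pi_0)$ and equal weights. Perform $N$ rounds as follows.

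- **Step 1.** Form $\sigma$ by (1) and draw $(J,i)$.
- **Step 2.** Run batches $1,\dots,J-1$. Compute the forecast and the candidates.
- **Step 3** (prediction mode only). If the round is settled, announce any candidate, run $i-1$ cycles, and stop. These cycles are the *final walk*.
- **Step 4.** Run batches $J,\dots,M$.
- **Step 5.** If two candidates have $d_\pi>\varepsilon$ for some $L$-step policy $\pi$, append one such $\pi$ to the list.
- **Step 6.** If the round is settled, pick a candidate and let $g(\theta)$ be the value of $\pi_\theta$ in it. Multiply the weight of $\pi_\theta$ by $1+\varepsilon g(\theta)$.

### 4.3. Prediction and control

**Theorem 1.** *Let $E$ be $(m,\gamma)$-persistent, with any initial belief. In prediction mode, Algorithm 1 takes at most $\operatorname{poly}(n,|A|,|O|,m,L,1/\gamma,1/\varepsilon)$ steps. With probability at least $1-\varepsilon$, it announces a model $(E',c)$ such that*

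$$d_L\big((E,\mu),(E',c)\big)\le\varepsilon,$$

*where $\mu$ is the law of the state after the final walk, conditional on everything up to the announcement.*

*Proof.* See Appendix A1. ■

The proof first shows that the true model is likely to be a candidate. It then uses (4) to construct one linear map from the beliefs of $E$ to those of any other candidate. This map nearly commutes with the dynamics wherever the listed policies go. Because the same map serves at every time step, the factor $1/\gamma$ is paid once and does not compound.

**Theorem 2.** *There is an agent and a bound $t_0=\operatorname{poly}(n,|A|,|O|,m,L,1/\gamma,1/\varepsilon)$ with the following property. In every $(m,\gamma)$-persistent environment, from any initial belief and for every $t\ge t_0$, the expected average reward over the first $t$ steps is at least $V_L-\varepsilon$.*

*Proof.* See Appendix A2. ■

One accurate model is not enough for this, since exploiting it changes the belief from which it was accurate. The agent therefore exploits while it learns. Each settled round evaluates all the policies $\pi_\theta$ from a belief that exploitation actually meets.

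### 4.4. Deterministic environments

In the deterministic case we obtain exact prediction and efficient computation. Higher-order ao-loops are allowed, and no connectivity is assumed.

**Theorem 3.** *Let $E$ be deterministic, with at most $n$ states and no first-order ao-loop. Given $n$ and $\delta$, a randomized agent, using neither resets nor a teacher, halts in time $\operatorname{poly}(n,|A|,|O|,\log(1/\delta))$. With probability at least $1-\delta$, it outputs an FSM with at most $n$ states that performs perfect prediction from the time of halting.*

*Proof.* See Appendix A3. ■

The agent tests a hypothesis by a random walk whose flow is balanced at every state of the hypothesis. Since true states do not merge unseen, the flow can also be balanced on the unknown product of hypothesis and environment. Walks on balanced graphs have polynomial hitting times, so a lasting error is found quickly.

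### 4.5. Sample and time complexity

Algorithm 1 takes at most $NMK(L+m)$ steps. Up to logarithmic factors, this is

$$n^{24}|A|^8|O|^4L^4(L+m)\,\gamma^{-4}\varepsilon^{-16}.$$

We have not optimized the exponents. For rational parameters and rewards, the algorithm's decisions are first-order statements about real numbers, so they are computable.

Polynomial running time should not be expected in Theorem 1. When $|A|=1$, any two policies have a common prolongation, so every hidden Markov model is $(0,1)$-persistent. Such models can encode parity with noise (Mossel and Roch, 2005).

## 5. Examples and limits

### 5.1. Examples of persistent environments

**Theorem 4.**

(a) *A lossless environment is strongly $(0,1)$-persistent.*

(b) *A strongly connected deterministic environment is lossless if and only if it has no first-order ao-loop.*

(c) *Suppose that $E$ is $m$-step $\alpha$-revealing: $\|(vT_q\mathbf 1)_{|q|=m}\|_2\ge\alpha\|v\|_2$ for all $v$. Then $E$ is strongly $(m,\alpha n^{-1/2}|A|^{-m})$-persistent.*

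(d) *Suppose that $E$ is $m$-step decodable: each $T_q$ with $|q|=m$ has at most one nonzero column. Then $E$ is $(m,|A|^{-m})$-persistent.*

(e) *Every environment is $(n,\gamma)$-persistent for some $\gamma>0$.*

*Proof.* (a) Having at most one nonzero entry per column is preserved by products. Hence $\|vT_q\|_1=|v|T_q\mathbf 1$, with $|v|$ taken entrywise, and $\operatorname{ret}_\pi(v)=\|v\|_1$.

(b) A first-order ao-loop puts two nonzero entries in a column of $T_q$. Conversely, suppose that $s_1\ne s_2$ both move to $s'$ under $(a,o)$. Let $q$ be $(a,o)$ followed by a path from $s'$ to $s_1$. Then $s_2\to_q s_1\to_q s_1$.

For the remaining parts, let $u$ be the probe. Any $\pi$ that begins with it satisfies

$$\operatorname{ret}_\pi(v)\ge\operatorname{obs}_u(v)=|A|^{-m}\sum_{|q|=m}|vT_q\mathbf 1|.$$

Part (c) follows by comparing the $\ell_1$ and $\ell_2$ norms. For (d), prolong $\pi'$ to at least $m$ steps. Then $\operatorname{obs}_{\pi'}(v)\le\sum_{|q|=m}\|vT_q\|_1=|A|^m\operatorname{obs}_u(v)$.

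(e) The spaces $\operatorname{span}\{T_q\mathbf 1:|q|\le l\}$ are constant from $l=n-1$ on. So, for $m=n$, the seminorm $\sup_{\pi'}\operatorname{obs}_{\pi'}$ vanishes wherever $\operatorname{obs}_u$ does. In finite dimension, it is therefore bounded by a multiple of $\operatorname{obs}_u$. ■

A *lossless layer* on top of $E$ has its own states, its own observations $o'$, and nonnegative matrices $U_{aoo'}$. Each has at most one nonzero entry per column, and $\sum_{o'}U_{aoo'}$ is stochastic. The combined environment emits $(o,o')$ and has matrices $T_{ao}\otimes U_{aoo'}$.

**Theorem 5.** *Adding any finite number of lossless layers to a strongly $(m,\gamma)$-persistent environment gives a strongly $(m,\gamma)$-persistent environment.*

*Proof.* It suffices to add one layer. Split $v$ into blocks $v_x$, one for each upper state $x$. The rows of $U_q$ have disjoint supports, so

$$\operatorname{ret}_\pi(v)=\sum_x\sum_q\pi(q)\,(U_q\mathbf 1)(x)\,\|v_xT_q\|_1=\sum_x\operatorname{ret}_{\pi_x}(v_x).$$

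Here $\pi_x$ is the policy for $E$ that runs $\pi$ while simulating the upper layer from $x$. It begins with a probe, so the sum is at least $\gamma\|v\|_1$. ■

**Example 1.** (*Invertible motion with arbitrary sensors*) If every action permutes the states, the environment is lossless for any observation probabilities. No separation between the sensor distributions is needed.

**Example 2.** (*A remote sensor*) The agent sees the position $p\in\{0,\dots,\ell\}$ at which it acts. For $p<\ell$, one of two actions advances and the other returns to $0$; from $\ell$, both return. A hidden bit flips on each return from position $1$. It is reported only at position $\ell$, with error probability $1/3$. This environment is lossless. It is not $m$-step revealing for any $m\le\ell$, it is not decodable for any $m$, and random actions need about $2^\ell$ steps to reach the sensor.

### 5.2. Lower bounds

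The first part of the next theorem is the classical lock. It shows that a polynomial dependence on $1/\gamma$ is necessary in Theorem 2. The second part shows that Theorem 1 becomes false if $\mu$ is conditioned on the entire history.

**Theorem 6.** *Fix $\ell\ge1$ and any agent that takes at most $t$ steps.*

(a) *There is an $(\ell,2^{-\ell})$-persistent environment with $2\ell$ states, two actions and $V_{2\ell}\ge1/(2\ell)$ in which the agent receives any reward with probability at most $t2^{-\ell}$.*

(b) *There is a lossless environment with $4(\ell+1)$ states, two actions and two observations in which the following holds. With probability at least $1-(t+1)2^{-\ell}$, the agent's output has $d_{2\ell+2}\ge1/2$ from the true model conditioned on the entire history.*

*Proof.* In both parts, choose a password $w\in\{0,1\}^\ell$ uniformly at random.

(a) The state consists of a visible clock of period $\ell$ and a hidden bit recording whether the current period agrees with $w$ so far. At the end of a period, a reward is given if $w$ was entered, and the bit is reset. This environment is $\ell$-step decodable, and a policy that knows $w$ earns a reward within $2\ell$ steps. Until the first reward, the observations do not depend on $w$, and at most $t$ passwords are tried.

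(b) The state is a clock $j\in\{0,\dots,\ell\}$, advancing cyclically, and two bits $x,y$. The dynamics are as follows.

- If $j<\ell$ and the action is $w_j$, the bits are kept and a fair coin is observed.
- If $j<\ell$ and the action is not $w_j$, then $x\oplus y$ is observed and $x$ is replaced by a fair coin.
- If $j=\ell$, then $x$ is observed and $(x,y)$ becomes $(y,\text{a fair coin})$.

The old state can be recovered in each case, so the environment is lossless. Start with $j=0$, $x=0$ and $y$ uniform.

Until $w$ is entered in some period, induction shows that the history determines one bit and leaves the other uniform. The determined bit is $x$ if the current period agrees with $w$ so far, and $y$ otherwise. Thus the observations are fair coins until $w$ is entered, and the observation that follows is determined.

Couple the agent with a run against fair coins. That run enters at most $t$ passwords. Take two others, $w\ne w'$. Let $\pi_w$ play $w_j$ at each clock value $j<\ell$ for the next $2\ell+2$ steps. Under password $w$, its observations are at $\ell_1$ distance at least $1$ from fair coins. It enters $w'$ only if $w'$ consists of the current period's past actions followed by the rest of $w$. This cannot hold for both orders of $w,w'$. Hence the two true models have $d_{2\ell+2}\ge1$. An output can therefore be at distance below $1/2$ for at most one password that was not entered. ■

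## 6. Conclusion

Polynomial sample complexity in a POMDP does not require a known experiment that reveals the state. It suffices that relevant information is either observed or kept. Under this persistence condition, a single run gives both a predictive model and near-optimal control, in the senses of Theorems 1 and 2. In the deterministic class of Itoh *et al.* (2015), enlarged to allow higher-order loops, a perfect model can be found in polynomial time.

Three questions remain. What are the best exponents? Can the bounds for stacked environments depend on the sum of the layer sizes instead of their product? Which probabilistic lossless environments can be learned in polynomial time?

## Appendix

### A1. Proof of Theorem 1

Fix a round and condition on everything before it. Let $b$ be the law of the state at the start of batch $J$, given $J$ and the earlier batches. Let $\mu$ be the law obtained from $b$ after $i-1$ cycles, without conditioning on their records. Call the round *good* if $(E,\mu)$ is a candidate.

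We need a rounding fact. For every $t\ge1$, some $\theta\in\Theta_t$ satisfies

$$T^\theta_{ao}\ge\tfrac{t}{t+1}\,T_{ao}\quad\text{entrywise, for all }a,o. \tag{A1}$$

Indeed, for fixed $(s,a)$, the $n|O|$ integers $\lceil n|O|t\,T_{ao}(s,s')\rceil$ sum to at most $n|O|(t+1)$. Increase one of them to reach this sum, and normalize.

**Lemma A1.** *The model $(E,\mu)$ violates (3) with probability at most $\varepsilon/(2N)$.*

*Proof.* Let $P$ be the true law of the record of a complete round, and $\hat P$ its law under the prior. Apply (A1) with $t=MK(L+m)$. Since $(t/(t+1))^t\ge1/e$, and the uniform belief is at least $1/n$ times any belief, $\hat P\ge e^{-\Lambda}P$. Thus $\mathrm{KL}(P\|\hat P)\le\Lambda$.

By the chain rule, the expected divergence between the true and predicted conditional laws of batch $J$ is at most $\Lambda/M$. By the inequalities of Pinsker and Markov, their $\ell_1$ distance exceeds $\eta$ with probability at most $2\Lambda/(M\eta^2)\le\varepsilon/(2N)$. Passing to the marginal of $(Q_i,F_i)$ cannot increase the distance. ■

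The next lemma is the only place where persistence is used.

**Lemma A2.** *The model $(E,\mu)$ violates (4) with probability at most $\varepsilon/(2N)$.*

*Proof.* Condition on $J$ and the earlier batches; $i$ is still uniform. Let $Z$ be the hidden state at the end of batch $J$, and let $I_i=\mathsf I(Q_i;Z\mid F_i)$ be the conditional mutual information. Put $F_0=(Q_1,F_1)$. Since $F_{i-1}$ determines $(Q_i,F_i)$,

$$I_i=\mathsf H(Z\mid F_i)-\mathsf H(Z\mid Q_i,F_i)\le\mathsf H(Z\mid F_i)-\mathsf H(Z\mid F_{i-1}).$$

Hence $\sum_{i=1}^KI_i\le\ln n$. So $\sqrt{2I_i}>\eta$ has probability at most $2\ln n/(K\eta^2)\le\varepsilon/(2N)$.

Fix $i$ with $\sqrt{2I_i}\le\eta$. For $|f|\le1$, put $v_f=\sum_q\sigma(q)f(q)\,\mu T_q$. The policy $\tau$ does not depend on $Q_i$, so

$$\tau(F)\,(v_fT_F)(z)=\mathbb E\big[f(Q_i)\,\mathbb 1\{F_i=F,\ Z=z\}\big].$$

It follows that

$$\operatorname{ret}_\tau(v_f)=\mathbb E\big|\mathbb E[f(Q_i)\mid F_i,Z]\big|,\qquad \operatorname{obs}_\tau(v_f)=\mathbb E\big|\mathbb E[f(Q_i)\mid F_i]\big| .$$

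Their difference is at most the expected $\ell_1$ distance between the laws of $Q_i$ given $(F_i,Z)$ and given $F_i$. By the inequalities of Pinsker and Jensen, this is at most $\sqrt{2I_i}\le\eta$. Since $\tau$ begins with a probe, persistence gives

$$\gamma\Phi_L(v_f)\le\operatorname{ret}_\tau(v_f)\le\operatorname{obs}_\tau(v_f)+\eta .\qquad■$$

We use Auerbach's lemma in the following form, obtained by factoring out the kernel. For any seminorm $\Phi$ on $\mathbb R^n$, there are at most $n$ pairs of row vectors $e_j$ and column vectors $\phi_j$ such that

$$\Phi(e_j)=1,\qquad e_j\phi_k=\mathbb 1\{j=k\},\qquad \max_j|w\phi_j|\le\Phi(w)\le\sum_j|w\phi_j|\quad\text{for all }w. \tag{A2}$$

**Lemma A3.** *In a good round, let $(E',c)$ be any candidate. There is a seminorm $D$ on $\mathbb R^n$ such that*

1. $D(v)\le B\|v\|_1$ *for all $v$;*
2. $\sum_q\rho(q)D(\mu T_q)\le2B\eta/\varepsilon$;
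3. $d_\pi\big((E,\mu),(E',c)\big)\le\varepsilon/4+L\sum_q\bar\pi(q)D(\mu T_q)$ *for every $L$-step policy $\pi$.*

*Proof.* Throughout, $\Phi_l$ refers to $E'$. By (3), the laws of $(Q_i,F_i)$ in the two models are within $2\eta$ of each other. Writing $\zeta_q=cT'_q\mathbf 1-\mu T_q\mathbf 1$, we get

$$\sum_q\sigma(q)|\zeta_q|\le2\eta. \tag{A3}$$

For the same reason, $\operatorname{obs}_\tau(w_f)$ in $E'$ exceeds $\operatorname{obs}_\tau(v_f)$ in $E$ by at most $2\eta$. With (4), this gives

$$\gamma\Phi_L(w_f)\le\|v_f\|_1+3\eta\qquad\text{for all }|f|\le1. \tag{A4}$$

*A linear map between the models.* Apply (A2) to $\Phi_L$. For each $j$, (A4) implies

$$\max_{|f|\le1}\ \min_{\|x\|_\infty\le1/\gamma}\ (w_f\phi_j-v_fx)\le3\eta/\gamma .$$

The expression is affine in each variable, and both domains are compact and convex. By the minimax theorem, one column vector $x_j$ with $\|x_j\|_\infty\le1/\gamma$ works for all $f$. That is,

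$$\sum_q\sigma(q)\,|cT'_q\phi_j-\mu T_qx_j|\le3\eta/\gamma .$$

Set $X=\sum_jx_je_j$ and $\Delta_q=cT'_q-\mu T_qX$. Since $X\phi_j=x_j$, (A2) yields

$$\Phi_L(vX)\le\beta\|v\|_1,\qquad\sum_q\sigma(q)\Phi_L(\Delta_q)\le3\beta\eta. \tag{A5}$$

Define $D=D_1+D_2$, where

$$D_1(v)=\sum_{a,o}\Phi_{L-1}(vXT'_{ao}-vT_{ao}X),\qquad D_2(v)=\sum_{a,o}|vT_{ao}X\mathbf 1-vT_{ao}\mathbf 1|.$$

*Property 1.* Fix $a$ and apply the triangle inequality. Each of the four resulting sums over $o$ is at most $\beta\|v\|_1$, by (2), (A5) and $\sum_o\|vT_{ao}\|_1\le\|v\|_1$.

*Property 2.* For $v=\mu T_q$, we have the identities

$$vXT'_{ao}-vT_{ao}X=\Delta_{qao}-\Delta_qT'_{ao},\qquad vT_{ao}X\mathbf 1-vT_{ao}\mathbf 1=\zeta_{qao}-\Delta_{qao}\mathbf 1. \tag{A6}$$

Together with (2), they give

$$D(\mu T_q)\le|A|\,\Phi_L(\Delta_q)+\sum_{a,o}\big(2\Phi_L(\Delta_{qao})+|\zeta_{qao}|\big).$$

Now $\rho(q)=|A|\rho'(qao)$ and $\rho+\rho'\le\sigma/\varepsilon$. By (A3) and (A5),

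$$\sum_q\rho(q)D(\mu T_q)\le\frac{|A|}{\varepsilon}(6\beta\eta+2\eta)\le\frac{2B\eta}{\varepsilon}.$$

*Property 3.* For $0\le t\le L$, put $\mathcal E_t=\sum_q\pi^t(q)\Phi_{L-t}(\Delta_q)$. The empty record has $\sigma$-weight at least $\varepsilon/L$. So (A5) gives

$$\mathcal E_0\le3\beta\eta L/\varepsilon\le BL\eta/\varepsilon\le\varepsilon/4 .$$

We have $\pi^{t+1}(qao)=\pi^t(q)\pi(a\mid q)$, where $\pi(\cdot\mid q)$ is a probability distribution. The first identity in (A6) and (2) therefore give

$$\mathcal E_{t+1}\le\mathcal E_t+\sum_q\pi^t(q)D_1(\mu T_q).$$

The second identity gives

$$d_\pi=\sum_q\pi(q)|\zeta_q|\le\mathcal E_L+\sum_q\pi^{L-1}(q)D_2(\mu T_q).$$

Adding these inequalities proves the claim. ■

**Lemma A4.** *As long as all rounds are good, fewer than $R$ of them are unsettled.*

*Proof.* Every good unsettled round appends a policy. Suppose that $\pi_1,\dots,\pi_R$ are appended, and consider the round that appends $\pi_k$. Two candidates are more than $\varepsilon$ apart under $\pi_k$, so one of them is more than $\varepsilon/2$ from $(E,\mu)$. Its seminorm from Lemma A3 satisfies

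$$\sum_q\bar\pi_k(q)D(\mu T_q)>\varepsilon/(4L).$$

Apply (A2) to $D$. We obtain a column vector $y$ with $|vy|\le D(v)$ for all $v$, and with $\sum_q\bar\pi_k(q)|\mu T_qy|>\lambda$. Property 1 gives $\|y\|_\infty\le B$. Define $n\times n$ matrices

$$Y_k(s,s')=\mu(s)y(s'),\qquad W_k=\sum_q\bar\pi_k(q)\operatorname{sign}(\mu T_qy)\,T_q .$$

Regard them as vectors in Euclidean $\mathbb R^{n^2}$, so that $\langle Y_k,W\rangle=\mu Wy$. Then $\|Y_k\|_2^2\le nB^2$. Also $\|W_k\|_2^2\le n$, because each row of $W_k$ has $\ell_1$ norm at most $1$.

In this round the list is $\pi_0,\dots,\pi_{k-1}$. Property 2 gives

$$\sum_{j=1}^{k-1}|\langle Y_k,W_j\rangle|\le\sum_{j=1}^{k-1}\sum_q\bar\pi_j(q)D(\mu T_q)\le\frac{2kB\eta}{\varepsilon}\le\frac\lambda2,\qquad\text{whereas}\quad\langle Y_k,W_k\rangle>\lambda .$$

These bounds hold even though $\mu$ differs from round to round.

Put $\nu=\lambda^2/(4nB^2)$ and $G_k=\nu I+\sum_{j\le k}W_jW_j^{\top}$, an operator on $\mathbb R^{n^2}$. Then $Y_k^\top G_{k-1}Y_k\le\lambda^2/2$. The Cauchy–Schwarz inequality gives $W_k^\top G_{k-1}^{-1}W_k\ge2$, and hence $\det G_k\ge3\det G_{k-1}$. Bounding the determinant by the trace,

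$$3^R\le\frac{\det G_R}{\det G_0}\le\Big(1+\frac{R}{n\nu}\Big)^{n^2}\le\Big(\frac{5RB^2}{\lambda^2}\Big)^{n^2}.$$

With $u=R/n^2$, this reads $3^u\le5un^2B^2/\lambda^2$. Since $u\le(3/2)^u$, we get $2^u\le5n^2B^2/\lambda^2$, contradicting the definition of $R$. ■

*Proof of Theorem 1.* By Lemmas A1 and A2, all rounds are good with probability at least $1-\varepsilon$. In that event, Lemma A4 shows that one of the first $R\le N$ rounds is settled. In the first settled round, both the announced model and $(E,\mu)$ are candidates, so their distance is at most $\varepsilon$. By its definition, $\mu$ is the conditional law of the state after the final walk. The number of steps is at most $NMK(L+m)$. ■

### A2. Proof of Theorem 2

Repeating a policy shows that $V_{jL}\ge V_L$ for every positive integer $j$. So we may replace $L$ by a multiple and assume that $m\le\varepsilon L$. Run Algorithm 1 without Step 3, and start it afresh whenever it ends.

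Choose $\theta^*$ by (A1) with $t=\lceil L/\varepsilon\rceil$. From any belief and under any $L$-step policy, the law of the record in $\theta^*$ is at least $1-\varepsilon$ times its law in $E$. Values in the two environments thus differ by at most $\varepsilon$. Consequently, in $E$,

$$\operatorname{val}(\pi_{\theta^*},b)\ge V_L-2\varepsilon\quad\text{for every belief }b. \tag{A7}$$

Index the rounds of one run by $k$. The multiplicative weights bound (Arora *et al.*, 2012) states that, for $\varepsilon\le1/2$ and any sequence of gains in $[0,1]$, the update of Step 6 satisfies

$$\sum_{k\text{ settled}}\langle\xi_k,g_k\rangle\ge(1-\varepsilon)\sum_{k\text{ settled}}g_k(\theta^*)-\frac{\ln|\Theta_{\lceil L/\varepsilon\rceil}|}{\varepsilon}.$$

Here $\xi_k$ is identified with its normalized weights. The right side is at least $\sum_{k\text{ settled}}g_k(\theta^*)-2\varepsilon N$.

Suppose that all rounds are good. Then at least $N-R\ge(1-\varepsilon)N$ are settled. In each of these, $|g_k(\theta)-\operatorname{val}(\pi_\theta,\mu_k)|\le\varepsilon$ for every $\theta$. Values are nonnegative, so (A7) gives

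$$\sum_{k=1}^N\operatorname{val}(\xi_k,\mu_k)\ge(N-R)V_L-6\varepsilon N\ge N(V_L-7\varepsilon).$$

The unconditional expectation of this sum is therefore at least $N(V_L-8\varepsilon)$.

Within a round, the actions do not depend on $(J,i)$. So the expected reward of the round is $MK$ times that of cycle $i$ of batch $J$. Given $(J,i)$ and the history before that batch, this cycle starts from the law $\mu_k$. Its conditional expected reward is at least $(1-2\varepsilon)L\operatorname{val}(\xi_k,\mu_k)$. A whole run thus earns at least $NMKL(V_L-10\varepsilon)$ in expectation, from any initial belief.

A run lasts at most $t_1=NMK(L+m)\le(1+\varepsilon)NMKL$ steps. For $t\ge t_1/\varepsilon$, the first $t$ steps contain at least $\lfloor t/t_1\rfloor\ge(1-\varepsilon)t/t_1$ complete runs. The expected average reward is then at least $V_L-12\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/12$ finishes the proof. ■

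### A3. Proof of Theorem 3

**Lemma A5.** *Let $E$ be as in Theorem 3, let $H$ be an FSM with at most $n$ states and a designated current state, and let $\kappa\ge1$ be an integer. There is a randomized test of at most $\ell=n+4\kappa n^6|A|$ actions, computable in polynomial time from $H$, with the following property. From any state of $E$, the probability that $H$ predicts every observation of the test but is not perfect at its end is at most $2^{-\kappa}$.*

*Proof.* First steer $H$, in fewer than $n$ steps, into a strongly connected component $C$ that no action leaves. For each transition $(x,a)$ in $C$, choose a simple cycle through it. Let $\omega(x,a)\ge1$ count the chosen cycles that use $(x,a)$. At each $x$, the incoming and outgoing weights both equal $\omega(x)=\sum_a\omega(x,a)$. The total weight is at most $n^2|A|$. For $4\kappa n^6|A|$ steps, play $a$ in state $x$ with probability $\omega(x,a)/\omega(x)$.

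Call a pair $(s,x)$, with $x\in C$, *bad* if $H$ started at $x$ does not perfectly predict $E$ started at $s$. Form a directed multigraph on the bad pairs and one extra vertex $\dagger$. For each bad pair $(s,x)$ and action $a$, draw $\omega(x,a)$ arcs to the successor pair. Redirect them to $\dagger$ if any of the following holds:

- the prediction is wrong;
- the successor pair is not bad;
- the state of $E$ leaves its strongly connected component.

The pair $(s,x)$ has out-degree $\omega(x)$. Its in-degree is at most $\omega(x)$. Indeed, for each transition of $H$ into $x$, at most one state of $E$ contributes arcs to $(s,x)$. Two such states would merge under the same $(a,o)$ inside one strongly connected component. As in Theorem 4(b), this would give a first-order ao-loop.

Add arcs from $\dagger$ to make up the deficits. The graph is now balanced and has at most $2n^3|A|$ arcs. Every vertex has a path of length at most $n^2$ to $\dagger$, so the graph is strongly connected.

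For the simple random walk on this graph, the uniform law on arcs is stationary. The mean return time of an arc $u\to u'$ therefore equals the number of arcs. Such a return includes a passage from $u$ to $u'$, so the expected hitting time of $u'$ from $u$ is at most $2n^3|A|$. Thus $\dagger$ is hit within $2n^5|A|$ expected steps from any vertex.

Until $\dagger$ is hit, this walk is the test. The environment changes component at most $n-1$ times. So, from any bad pair, the expected time until a wrong prediction or a pair that is not bad is at most $2n^6|A|$. Pairs that are not bad stay so. Markov's inequality, applied to each of the $\kappa$ blocks of $4n^6|A|$ steps, finishes the proof. ■

We use the algorithm $L^*$ for machines with outputs (Angluin, 1987; Shahbaz and Groz, 2009). It is deterministic and makes two kinds of query. It asks for the observations that an action sequence produces from a fixed start state. It also proposes FSMs with at most $n$ states, and receives a counterexample together with its true observations. If the target has at most $n$ states and counterexamples have length at most $\ell$, it proposes a correct FSM within $\Gamma=\operatorname{poly}(n,|A|,|O|,\ell)$ computation steps. We take $\Gamma\ge\ell$.

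*Proof of Theorem 3.* The agent keeps an action sequence $h$, initially empty, and works in phases. In each phase it keeps a fresh copy of $L^*$ for each observation sequence that $h$ produces. There are at most $n$ copies.

The agent repeatedly executes $h$ and answers the next query of the corresponding copy from the current state. An action sequence is answered by executing it. A proposal is submitted to the test of Lemma A5. If the proposal passes, the agent outputs it, in its current state, and halts. Otherwise the record of the test is returned as a counterexample.

A copy *fails* if it exceeds $\Gamma$ computation steps or otherwise departs from the guarantee above. Within $n\Gamma+1$ repetitions, the agent halts or a copy fails. In the latter case, let $w_1,\dots,w_k$, with $k\le\Gamma$, be the action sequences executed for that copy. The agent appends a uniformly chosen $w_j$ to $h$ and begins a new phase.

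Let $s_j$ be the state just before the execution of $h$ that preceded $w_j$. All the $s_j$ give the same observations on $h$. If every answer agreed with the state reached from $s_1$ by $h$, the copy would not have failed. Hence, for some $j$, the sequence $hw_j$ distinguishes $s_1$ from $s_j$.

Partition the states by their observations on $h$. Each failure strictly refines this partition with conditional probability at least $1/\Gamma$, and the partition never becomes coarser. At most $n-1$ refinements are possible.

Allow at most $P=n\lceil\Gamma\ln(2n/\delta)\rceil$ phases. If all of them end in failure, one of $n$ consecutive groups of $P/n$ phases contains no refinement. This has probability at most $\delta/2$. At most $Pn\Gamma$ tests are run, so an imperfect FSM is output with probability at most $Pn\Gamma2^{-\kappa}$. Since $P$ and $\Gamma$ are polynomial in $n,|A|,|O|,\kappa$ and $\log(1/\delta)$, some $\kappa=O(\log(n|A||O|/\delta))$ makes this at most $\delta/2$. Finally, $|h|\le P\Gamma$, so the running time is polynomial. ■
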